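# Pricing in Queues with an Unknown Arrival Rate: Exact and Sharp Approximate Guarantees from Two Demand Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm serving delay-sensitive customers must choose a price without knowing their arrival rate. Haviv and Randhawa (2014) found the largest fraction of the optimal revenue that it can guarantee in an $M/M/1$ queue, under a density condition and a hazard rate condition on valuations. This fraction equals the value $\alpha$ of a simpler problem in which only the two extreme arrival rates are possible. We allow any convex congestion cost, any interval of arrival rates, and continuous valuation distributions with finite mean (with bounded support if the interval is unbounded). Under the density condition alone, the optimal guarantee is still exactly $\alpha$. Under the hazard rate condition alone, it is at least $3\alpha/4$. With neither condition, it is at least an explicit function $\Phi(\alpha)>\alpha/4$. Explicit prices achieve these bounds. Neither the constant $3/4$ nor the function $\Phi$ can be improved, even within the class of $M/M/1$ queues.

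*Keywords:* demand-independent pricing; unobservable queues; revenue guarantees; robust optimization

## 1. Introduction

Many congested services charge the same price on quiet days and on busy ones. The best price depends on demand, so this practice loses revenue. A conservative way to assess a fixed price is to compare its revenue with that of a fully informed firm, at the arrival rate that is least favorable to the comparison.

Haviv and Randhawa (2014), henceforth HR, solve the resulting maximin problem for an unobservable $M/M/1$ queue. They impose two conditions on customer valuations:

- **(D)** The density is nonincreasing above the optimal congestion-free price.
- **(H)** The hazard rate is nondecreasing.

Their main result, Theorem 1, shows that the firm then needs to balance only two scenarios, negligible demand and unlimited demand. For delay-sensitive customers whose valuations violate these conditions, HR report numerical experiments. They also propose general congestion functions, including those of networks, as a topic for further work.

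We ask how much the two extreme scenarios reveal in these settings. Let $\rho$ be the best guarantee of a single price over an interval of arrival rates. Let $\alpha$ be the best guarantee against its two endpoints, attained by a price $\bar p$. Clearly $\rho\le\alpha$. For convex congestion costs and continuous valuation distributions, in the model of §3.1, our contributions are the following.

1. **Condition (D) alone gives $\rho=\alpha$** (Theorem 1). More generally, equality holds under a joint condition that trades the curvature of demand against that of congestion. For smooth, strictly regular distributions, the demand part of this condition is necessary for equality to hold for all the corresponding costs and all intervals (Proposition 1).

2. **Condition (H) alone gives $\rho\ge 3\alpha/4$** (Theorem 2). A simple test selects one of the prices $\frac34\bar p$ and $\frac{11}{12}\bar p$. The constant $3/4$ is best possible. The price $\bar p$ itself can have a guarantee near zero while $\alpha$ is near one (Proposition 2).

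3. **With neither condition, $\rho\ge\Phi(\alpha)>\alpha/4$** (Theorem 3). The function $\Phi$ is explicit and is best possible at every value of $\alpha$ (Proposition 2).

Thus the two extreme scenarios determine the value of demand-independent pricing within a factor of four, whatever the shape of the valuation distribution. All proofs are in the appendix.

## 2. Connections to Literature

Pricing in queues goes back to Naor (1969), and our customer model to Littlechild (1974) and Mendelson (1985). The closest work is HR. The maximin formulation, the two limiting ratios, and the use of quasi-concavity in the arrival rate are theirs. Under (D) and (H), they also observe that endpoints suffice when the arrival rate is bounded. Their Proposition 5 handles general distributions when customers are indifferent to delay, a case we do not revisit. We know of no later work that removes (D) or (H) for delay-sensitive customers. One obstacle is that the optimal price can fall as demand grows, as shown by Chen and Frank (2004) and by HR.

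Other studies of uncertain arrival rates use different information or criteria. Chen and Hasenbein (2020) and Hassin et al. (2023) treat the rate as a random variable, and van Eekelen et al. (2023) assume that its mean, variance, and range are known. In van Eck et al. (2024), the uncertainty concerns customers' valuations or delay costs. Bergquist and Elmachtoub (2026) compare static prices with queue-length-dependent prices when demand is known. Colini-Baldeschi et al. (2018) characterize the cost functions for which demand-independent tolls induce socially optimal routing.

Our proof of Theorem 1 uses log-supermodularity, a standard tool of monotone comparative statics (see Milgrom and Shannon 1994). Measuring curvature through powers of the demand function is also standard (see Anderson and Renault 2003). Theorems 2 and 3 are related in spirit to Cohen et al. (2021), who bound the loss from a simple price based on limited knowledge of a demand curve.

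## 3. Framework

### 3.1. Model

Potential customers arrive at rate $\lambda$. Their valuations are nonnegative, with a continuous distribution function $F$ and a finite mean. Write $\bar F=1-F$ and $v=\sup\{t:\bar F(t)>0\}\in(0,\infty]$. Let $p_0$ be a maximizer of $p\bar F(p)$.

When customers join at rate $\gamma$, each bears an expected waiting cost $c(\gamma)$. We assume that $c$ is an increasing bijection from $[0,\mu)$ onto $[0,\infty)$, where $\mu\le\infty$, and denote its inverse by $g$. In particular, $c$ is continuous and $c(0)=0$.

The model of HR with delay sensitivity $h>0$ has the convex cost
$$c(\gamma)=\frac{h\gamma}{\mu(\mu-\gamma)}.$$
The cost of time in queue is also convex in an $M/G/1$ queue, where it is a multiple of this function, and in an open Jackson network of single servers with fixed routing, where it is a sum of such functions. It is convex in an $M/M/s$ queue because the Erlang delay probability is increasing and convex in the load (Lee and Cohen 1983).

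At price $p$, the joining rate $\gamma(\lambda,p)$ is the unique solution of
$$\gamma=\lambda\bar F\bigl(p+c(\gamma)\bigr).\tag{1}$$
We call $t(\lambda,p)=p+c(\gamma(\lambda,p))$ the *threshold*. The revenue, the optimal revenue, and their ratio are
$$R(\lambda,p)=p\gamma(\lambda,p),\qquad R^*(\lambda)=\max_p R(\lambda,p),\qquad r(\lambda,p)=\frac{R(\lambda,p)}{R^*(\lambda)}.$$
Only prices in $(0,v)$ earn positive revenue.

### 3.2. Preliminary Analysis

The first lemma records basic properties and carries HR's limiting ratios over to this model.

**Lemma 1.** *Let $0<p<v$.*

1. *We have $t(\lambda,p)<v$. Both $\gamma$ and $t$ increase in $\lambda$. As $p$ increases, $t$ increases and $\gamma$ does not increase.*
2. *$R^*(\lambda)$ is nondecreasing and $R^*(\lambda)/\lambda$ is nonincreasing.*
3. *The ratio $r$ is continuous in each variable, and*
$$\lim_{\lambda\to0}r(\lambda,p)=Z(p):=\frac{p\bar F(p)}{p_0\bar F(p_0)},\qquad
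\lim_{\lambda\to\infty}r(\lambda,p)=I(p):=\frac{p\,g(v-p)}{\max_{0\le s\le v} s\,g(v-s)},$$
*where the second limit assumes $v<\infty$.*

Set $r(0,\cdot)=Z$ and $r(\infty,\cdot)=I$. Throughout, we fix $0\le\lambda_-<\lambda_+\le\infty$, with $\lambda_+<\infty$ if $v=\infty$, and define
$$\rho=\sup_p\ \inf_{\lambda\in[\lambda_-,\lambda_+]}r(\lambda,p),\qquad
\alpha=\max_p\ \min\{r(\lambda_-,p),\,r(\lambda_+,p)\}.$$
We call a maximizer $\bar p$ of the second problem an *endpoint price*. One exists because both ratios are continuous and vanish as $p\to0$ and as $p\to v$. Also $0<\alpha\le1$. For the interval $[0,\infty]$, we have $\alpha=\max_p\min\{Z(p),I(p)\}$, which can be computed without solving (1).

## 4. Performance of Demand-Independent Pricing

### 4.1. Exact Performance Without the Hazard Rate Condition

**4.1.1. Analysis.** We replace (D) and (H) by a joint condition on demand and congestion.

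**Assumption 1.** *$F$ is differentiable at $p_0$, and for some $\theta>0$:*

1. *$\bar F^{\,\theta}$ is convex on $[p_0,v)$;*
2. *$y\mapsto c(y^{1/\theta})$ is convex.*

Condition (D) and a convex cost give the case $\theta=1$. A larger $\theta$ asks less of the distribution and more of the cost.

Optimal prices need not be unique under Assumption 1. We therefore compare prices in pairs, using the next two lemmas.

**Lemma 2.** *Under Assumption 1, $R(\lambda,p)\le R(\lambda,p_0)$ for all $p<p_0$ and $0<\lambda<\infty$.*

**Lemma 3.** *Under Assumption 1, if $p_0\le p<p'<v$, then $\gamma(\lambda,p')/\gamma(\lambda,p)$ is nondecreasing in $\lambda$.*

Together, they express $r(\cdot,p)$ as an infimum of monotone functions, which leads to the exact result.

**Theorem 1.** *Under Assumption 1, $\rho=\alpha$. There is an endpoint price $\bar p\ge p_0$, and every such price attains $\rho$.*

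*If, in addition, $v<\infty$ and $[\lambda_-,\lambda_+]=[0,\infty]$, then $I$ has a unique maximizer $p_\infty\ge p_0$, and $Z(p)=I(p)$ has a solution $\hat p\in[p_0,p_\infty]$. For any such solution,*
$$\rho=\max_{p\ge\hat p}Z(p).\tag{2}$$

If (H) also holds, then $Z$ is nonincreasing beyond $p_0$, and (2) becomes $\rho=I(\hat p)$. With $\theta=1$ and the $M/M/1$ cost, this is Theorem 1 of HR.

**4.1.2. An Illustration.** With $\theta=1$, Theorem 1 covers every nonincreasing density in each of the systems listed in §3.1. On bounded intervals of arrival rates, this includes mixtures of exponential distributions, whose hazard rates decrease.

Larger values of $\theta$ allow (D) to fail. In an $M/M/2$ queue with total capacity $\mu$, the cost is proportional to $\gamma^2/(\mu^2-\gamma^2)$, so we may take $\theta=2$. For a smooth density $f$, the requirement on $F$ becomes $f^2\ge\bar Ff'$ on $[p_0,v)$. Two distributions that HR examine only numerically meet this requirement:

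- For beta$(2,1)$, it reads $t^2\ge1/3$, and $p_0=1/\sqrt3$.
- For beta$(2,2)$, we have $p_0=(1+\sqrt{33})/16>0.4$. On $[0.4,0.5]$, $f\ge1.44$ and $f'\le1.2$. Beyond $0.5$, $f'\le0$.

Thus (2) is exact for both distributions in every $M/M/2$ queue.

### 4.2. Performance Under the Hazard Rate Condition Alone

We use (H) in the form that $\bar F$ is log-concave on $[0,v)$. Demand may now drop abruptly just above $\bar p$, so that a little congestion drives most customers away. A discount protects against this, and its size should depend on the steepness of the drop.

**Theorem 2.** *Suppose that $c$ is convex and $\bar F$ is log-concave. For an endpoint price $\bar p$, let*
$$p^\dagger=\begin{cases}\frac34\,\bar p,&\text{if }\bar F(\frac54\bar p)\le\frac12\bar F(\bar p),\\[2pt] \frac{11}{12}\,\bar p,&\text{otherwise.}\end{cases}$$
*Then $r(\lambda,p^\dagger)\ge\frac34\alpha$ for all $\lambda\in[\lambda_-,\lambda_+]$. Hence $\frac34\alpha\le\rho\le\alpha$.*

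A log-concave density has a log-concave tail (Bagnoli and Bergstrom 2005). The theorem therefore covers truncated normal distributions, as well as all beta, gamma, and Weibull distributions with shape parameters at least one.

### 4.3. Performance for General Distributions

We now drop both conditions. For $a\in(0,1]$, define
$$B(a)=\frac{2}{1-\sqrt{1-a}},\qquad z(a)=\frac{B(a)-\sqrt{B(a)^2-1}}{2},\qquad \Phi(a)=4z(a)\bigl(1-z(a)\bigr).$$

**Theorem 3.** *Suppose that $c$ is convex, and let $F$ be any distribution as in §3.1. For an endpoint price $\bar p$,*
$$r\bigl(\lambda,(1-z(\alpha))\bar p\bigr)\ge\Phi(\alpha)\qquad\text{for all }\lambda\in[\lambda_-,\lambda_+].$$
*Moreover, $\alpha/4<\Phi(\alpha)\le\rho\le\alpha$.*

The discount $z(\alpha)$ never exceeds $1-\sqrt3/2\approx13.4\%$. If one price is optimal in both extreme scenarios, the guarantee is $\Phi(1)=2\sqrt3-3\approx46.4\%$. As $a\to0$, we have $\Phi(a)/a\to1/4$.

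## 5. Discussion

### 5.1. The Role of Assumption 1

For smooth, strictly regular distributions, Theorem 1 has a converse.

**Proposition 1.** *Suppose that $F$ has a positive, continuously differentiable density $f$ on $(0,v)$, and that $\varphi(t)=t-\bar F(t)/f(t)$ satisfies $\varphi'>0$ there. Fix $\theta>0$. Then $\rho=\alpha$ for all intervals and all costs satisfying Assumption 1.2 if and only if $\bar F^{\,\theta}$ is convex on $[p_0,v)$.*

In particular, within this class, (D) is exactly the condition under which the two extreme scenarios suffice for all convex costs and all intervals.

### 5.2. Sharpness of the Bounds

The losses in Theorems 2 and 3 already occur in the setting of HR.

**Proposition 2.** *Consider the $M/M/1$ queue with $\mu=m$ and $h=m^2$, and the interval $[0,\infty]$. Let $\alpha_m$ and $\rho_m$ be the values for the distribution $F_m$, and let $m\to\infty$.*

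1. *If $F_m=\mathrm{beta}(m,m)$, which satisfies (H), then $\alpha_m\to1$ and $\rho_m\to3/4$. The guarantee of any sequence of endpoint prices tends to $0$.*
2. *Fix $a\in(0,1]$, and let $b=1/B(a)$. If*
$$F_m=\Bigl(1-\frac1m\Bigr)\mathrm{beta}\bigl(bm,(1-b)m\bigr)+\frac1m\,\mathrm{beta}(m,1),$$
*then $\alpha_m\to a$ and $\rho_m\to\Phi(a)$.*

The second example has a mass market and a small premium segment. At one intermediate arrival rate, the firm would like to compensate the mass market for waiting. At another, it would like to serve only the premium segment. Neither extreme scenario reveals this conflict.

## 6. Conclusion

Under convex congestion, the two conditions of HR play different roles. The density condition makes the extreme scenarios exact. The hazard rate condition limits their error to a factor of $4/3$, and without either condition the factor is $4$.

Our sharpness examples let $h/(\mu v)$ grow, so better bounds may hold for a fixed queue. It would also be useful to find analogous bounds for social welfare, and for networks in which route choice makes the equilibrium delay nonconvex.

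## Appendix. Proofs

We repeatedly use the fact that a secant slope of a convex function does not decrease when the endpoints move to the right.

### A.1. Proof of Lemma 1

The function $y-\lambda\bar F(p+c(y))$ is continuous and strictly increasing in $y$. It is negative at $0$ and positive near $\mu$. Hence (1) has a unique solution, which is positive and continuous in $(\lambda,p)$, and
$$y\le\lambda\bar F(p+c(y))\ \Longrightarrow\ \gamma(\lambda,p)\ge y.\tag{3}$$
Positivity gives $t<v$. The same function decreases in $\lambda$ at its root and is nondecreasing in $p$. This gives the monotonicity of $\gamma$, and that of $t$ in $\lambda$. If a higher price had a weakly lower threshold, it would have a weakly higher joining rate by (1), contradicting $t=p+c(\gamma)$.

Part 2 follows from part 1 and $R(\lambda,p)/\lambda=p\bar F(t(\lambda,p))$. It also implies that $R^*$ is continuous.

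As $\lambda\downarrow0$, we have $\gamma\le\lambda\to0$, so $R(\lambda,p)/\lambda\uparrow p\bar F(p)$. If $v<\infty$ and $\lambda\uparrow\infty$, then $\bar F(t)\le g(v)/\lambda\to0$. Thus $t\uparrow v$ and $R(\lambda,p)\uparrow pg(v-p)$. Increasing limits commute with suprema over $p$, which proves part 3. ∎

We write $\gamma(\infty,p)=g(v-p)$ and $R^*(\infty)=\max_y y(v-c(y))$. Applying (3) at the price $s-c(y)$, when it is positive, also gives
$$y\le\lambda\bar F(s)\ \Longrightarrow\ R^*(\lambda)\ge y\,(s-c(y))\qquad(0<y<\mu).\tag{4}$$

### A.2. Proofs for §4.1

**Proof of Lemma 2.** Choose the monetary unit so that $p_0=1$, and let $Q(s)=(\bar F(s)/\bar F(1))^\theta$. Optimality of $p_0$ gives $Q(s)\le s^{-\theta}$, with equality at $1$. Hence $Q'(1)=-\theta$. By convexity, all secant slopes of $Q$ on $[1,v)$ are at least $-\theta$.

Let $\gamma=\gamma(\lambda,1)$, $w=c(\gamma)$, and $t=1+w$, so that $Q(t)\ge1-\theta w$. Suppose that a price $p<1$ earns more than price $1$. Write its joining rate as $k\gamma$ and its threshold as $t'\le t$. Then $p>1/k$, so $K:=k^\theta>1$. We have $Q(t')=KQ(t)$. Assumption 1.2 and $c(0)=0$ give $c(k\gamma)\ge Kw$, so
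$$t'>1/k+Kw.$$

If $t'\ge1$, then
$$(K-1)(1-\theta w)\le Q(t')-Q(t)\le\theta(t-t')<\theta(1-1/k)-\theta(K-1)w.$$
Thus $K-1<\theta(1-1/k)\le\ln K$, which is impossible.

If $t'<1$, we use that $s^{-\theta}$ has derivative at most $-\theta$ on $(0,1]$:
$$Q(t')\le (t')^{-\theta}\le K-\theta(t'-1/k)<K(1-\theta w)\le KQ(t).$$
This is again a contradiction. ∎

**Proof of Lemma 3.** Let $Q=\bar F^{\,\theta}$ and $\tilde c(y)=c(y^{1/\theta})$. The function $Q$ is continuous, nonincreasing, and zero beyond $v$, so it is convex on $[p_0,\infty)$. For $\lambda_1<\lambda_2$, put
$$y_i=\gamma(\lambda_i,p)^\theta,\qquad K=\frac{\gamma(\lambda_1,p')^\theta}{y_1}\in(0,1],\qquad t_i=p+\tilde c(y_i),\qquad s_i=p'+\tilde c(Ky_i).$$
Then $s_1\ge t_1$ and $Q(s_1)=KQ(t_1)$. By (3), it suffices to show that $Q(s_2)\ge KQ(t_2)$.

This is immediate if $s_2\le t_2$. Otherwise, convexity of $Q$ gives
$$0\le\frac{Q(s_1)-Q(s_2)}{s_2-s_1}\le\frac{Q(t_1)-Q(t_2)}{t_2-t_1},$$
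and convexity of $\tilde c$ gives $0<s_2-s_1\le K(t_2-t_1)$. Therefore $Q(s_1)-Q(s_2)\le K(Q(t_1)-Q(t_2))$, as required. ∎

**Proof of Theorem 1.** For $p\in[p_0,v)$, Lemma 2 gives
$$r(\lambda,p)=\inf_{p'\in[p_0,v)}\frac{p\,\gamma(\lambda,p)}{p'\gamma(\lambda,p')}.$$
By Lemma 3, each function under the infimum is monotone in $\lambda$. Hence $r(\cdot,p)$ is quasi-concave, and it remains so when its limiting values are included. Its infimum over $[\lambda_-,\lambda_+]$ is therefore attained at an endpoint. By Lemma 2, $p_0$ does at least as well as any lower price at every arrival rate, including the limiting ones. This proves the first assertion.

For the second, note that $G=g^\theta$ is the inverse of $\tilde c$, so it is concave with $G(0)=0$. Thus $I$ is strictly log-concave and has a unique maximizer $p_\infty$. Lemma 2 implies $p_\infty\ge p_0$. Since $Z(p_0)=I(p_\infty)=1$, a root $\hat p$ exists.

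Up to a positive constant,
$$\left(\frac{Z(p)}{I(p)}\right)^\theta=\frac{\bar F(p)^\theta/(v-p)}{G(v-p)/(v-p)}.$$
On $[p_0,v)$, the numerator is nonincreasing and the denominator is nondecreasing. So $\min\{Z,I\}=Z$ on $[\hat p,v)$. For $p\le\hat p$, we have $\min\{Z(p),I(p)\}\le I(\hat p)=Z(\hat p)$. This proves (2). ∎

### A.3. Common Setup for Theorems 2 and 3

Let $c$ be convex. Choose the monetary unit so that $\bar p=1$, and put $M=1/\alpha\ge1$. Define
$$t_-=t(\lambda_-,1),\qquad\gamma_+=\gamma(\lambda_+,1),\qquad t_+=1+c(\gamma_+),$$
where $t_-=1$ if $\lambda_-=0$. Note that $t_+=v$ if $\lambda_+=\infty$. By continuity, it suffices to treat $\lambda\in(\lambda_-,\lambda_+)$. Since $r(\lambda_\pm,1)\ge\alpha$, Lemma 1 gives
$$R^*(\lambda)\le M\lambda\bar F(t_-),\qquad R^*(\lambda)\le R^*(\lambda_+)\le M\gamma_+.\tag{5}$$

Let $x\in(0,1)$ be the proposed price, and put $\gamma=\gamma(\lambda,x)$, $w=c(\gamma)$, and $t=x+w$. If $t\le t_-$ or $\gamma\ge\gamma_+$, then (5) yields
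$$r(\lambda,x)\ge x\alpha.\tag{6}$$
In the remaining case,
$$1\le t_-<t<t_+,\qquad\gamma<\gamma_+,\qquad w>1-x.\tag{7}$$

Let $p'$ be optimal at $\lambda$, with joining rate $k\gamma>0$ and threshold $t'$. Then
$$\bar F(t')=k\bar F(t),\qquad p'=t'-c(k\gamma),\qquad r(\lambda,x)=\frac{x}{kp'}.$$
If $p'\le x$, then $k\ge1$, $t'\le t$, and $c(k\gamma)\ge kw$. Under (7), it follows that
$$p'\le x-(k-1)w-(t-t'),\qquad kp'\le k\bigl(1-k(1-x)\bigr)\le\frac1{4(1-x)}.\tag{8}$$
If $p'>x$, then $k\le1$ and $t'>t$.

### A.4. Proof of Theorem 2

Take $x=p^\dagger\in\{3/4,\,11/12\}$. The bound (6) is sufficient, so assume (7). We must show that $kp'\le M$ when $x=3/4$, and that $kp'\le\frac{11}9M$ when $x=11/12$.

*Step 1: $p'\le x$.* For $x=3/4$, (8) gives $kp'\le1\le M$.

Let $x=11/12$. If $w<1/3$, then $5/4-t=1/3-w>0$ and $\bar F(5/4)>\bar F(1)/2\ge\bar F(t)/2$. Convexity of $-\log_2\bar F$ then gives $t-t'\ge(1/3-w)\log_2k$. So, whether or not $w<1/3$, (8) implies
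$$p'\le\tfrac{11}{12}-\tfrac13\min\{k-1,\ \log_2k\}.$$
Multiplying by $k$ and maximizing each of the two expressions over $k$ gives
$$kp'\le\max\left\{\frac{75}{64},\ \frac{2^{11/4}}{3e\ln2}\right\}<1.2<\frac{11}9M.$$

*Step 2: three inequalities for $p'>x$.* Write $p'=x+D+C$, where $D=t'-t$ and $C=c(\gamma)-c(k\gamma)$. Let $u\in[0,1]$.

At $\lambda_-$, raising the price from $1$ to $1+uD$ raises the threshold by at most $uD$. Log-concavity and $t_-\le t$ give
$$\frac{\bar F(t_-+uD)}{\bar F(t_-)}\ge\frac{\bar F(t+uD)}{\bar F(t)}\ge k^u.$$
Therefore
$$\frac{r(\lambda_-,1+uD)}{r(\lambda_-,1)}\ge(1+uD)\,k^u.\tag{9}$$

At $\lambda_+$, put $j=1-u(1-k)$. Convexity and $\gamma<\gamma_+$ give
$$c(\gamma_+)-c(j\gamma_+)\ge c(\gamma)-c(j\gamma)\ge uC.$$
Thus $1+uC+c(j\gamma_+)\le t_+$. The price $1+uC$ therefore attracts a rate of at least $j\gamma_+$, by (3), or directly if $\lambda_+=\infty$. Hence
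$$\frac{r(\lambda_+,1+uC)}{r(\lambda_+,1)}\ge(1+uC)\bigl(1-u(1-k)\bigr).\tag{10}$$

The left sides of (9) and (10) are at most $M$. Taking $u=1$, and then a general $u$ in (10), we obtain
$$k(1+D)\le M,\qquad k(1+C)\le M,\tag{11}$$
$$C\le\frac{1-k}{1-j}\left(\frac Mj-1\right)\qquad\text{for }k\le j<1.\tag{12}$$
The right sides of (9) and (10) equal $1$ at $u=0$. They cannot both have positive derivatives there, since a price slightly above $1$ would then improve both endpoint ratios. Consequently,
$$D\le\ln(1/k)\quad\text{or}\quad C\le1-k.\tag{13}$$

*Step 3: $p'>x=3/4$.* If $D>1/4$, log-concavity and $t\ge1$ give
$$\frac12\ge\frac{\bar F(5/4)}{\bar F(1)}\ge\frac{\bar F(t+1/4)}{\bar F(t)}\ge k^{1/(4D)}.$$
Hence, in all cases, $D\le\frac14\max\{1,\log_2(1/k)\}$.

If $k\ge1/2$, then $kp'\le k(1+C)\le M$ by (11).

If $k<1/2$, then (12) with $j=1/2$ gives $kC\le2k(1-k)(2M-1)\le M-\frac12$. Also,
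$$k(x+D)\le\tfrac k4\bigl(3+\log_2(1/k)\bigr)\le\tfrac12,$$
because the middle expression increases on $(0,1/2]$. Adding the two bounds gives $kp'\le M$.

*Step 4: $p'>x=11/12$.* If $C\le1-k$, then (11) gives
$$kp'\le M+k(x-k)\le M+\tfrac{121}{576}<\tfrac{11}9M.$$
Otherwise, $D\le\ln(1/k)$ by (13). For $k\ge2/3$, (11) gives
$$kp'\le M+k\bigl(\ln(1/k)-\tfrac1{12}\bigr)\le M+\tfrac23\bigl(\ln\tfrac32-\tfrac1{12}\bigr)<M+0.215<\tfrac{11}9M,$$
because the function of $k$ decreases on $[2/3,1]$.

For $k<2/3$, (12) with $j=2/3$ gives $C\le(1-k)\bigl(\frac32+\frac92(M-1)\bigr)$. Using $\ln(1/k)\le\ln\frac85+\frac5{8k}-1$, we get
$$\begin{aligned}kp'&\le\tfrac98(M-1)+\tfrac58+\bigl(\tfrac{17}{12}+\ln\tfrac85\bigr)k-\tfrac32k^2\\
&\le\tfrac98(M-1)+\tfrac58+\tfrac16\bigl(\tfrac{17}{12}+\ln\tfrac85\bigr)^2\\
&<\tfrac98(M-1)+1.219<\tfrac{11}9M.\end{aligned}$$
This completes the proof. ∎

### A.5. Proof of Theorem 3

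Write $B=B(\alpha)\ge2$, $L=B-1\ge1$, $z=z(\alpha)\in(0,1/2)$, and $x=1-z$. The definitions give
$$M=\frac{B^2}{4L},\qquad4z(B-z)=1,\qquad\Phi(\alpha)=\frac{1-z}{B-z}.\tag{14}$$
Since $B-z>B/4$, we have $z<1/B$, and so $\Phi(\alpha)>(1-1/B)/B=\alpha/4$.

Since $2L\ge B$, we have $\alpha\ge1/L\ge1/(B-z)$. Thus (6) is sufficient, and we may assume (7). We must show that $kp'\le B-z$. For $p'\le x$, this follows from (8) and (14). Assume that $p'>x$.

By (4) and (5), for $j\in(0,1]$ and $s\le v$,
$$\bar F(s)\ge j\bar F(t_+)\ \Longrightarrow\ s-c(j\gamma_+)\le M/j.\tag{15}$$
When $\lambda_+=\infty$, this follows from $R^*(\infty)\ge j\gamma_+(v-c(j\gamma_+))$.

Let $j_0=B/(2L)\in(1/2,1]$, so that $M/j_0=j_0L=B/2$. We claim that
$$c\text{ is }(L/\gamma_+)\text{-Lipschitz on }[0,j_0\gamma_+],\qquad c(\gamma_+)\le L.\tag{16}$$
Taking $s=t_+$ in (15) gives $c(\gamma_+)-c(j\gamma_+)\le M/j-1$. If $j_0<1$, the right side at $j=j_0$ equals $L(1-j_0)$. The secant slope on $[j_0\gamma_+,\gamma_+]$ is then at most $L/\gamma_+$. If $j_0=1$, then $M=L=1$, and letting $j\uparrow1$ bounds the left derivative at $\gamma_+$ by $1/\gamma_+$. In both cases, convexity and $c(0)=0$ give (16). In particular,
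$$z<w\le\frac{\gamma}{\gamma_+}\,c(\gamma_+)\le\frac{L\gamma}{\gamma_+}.\tag{17}$$

Now let $j=\min\{k,j_0\}$. Since $\bar F(t')=k\bar F(t)\ge j\bar F(t_+)$, we may take $s=t'$ in (15). Together with (16) and (17), this gives
$$p'\le\frac Mj+c(j\gamma_+)-c(k\gamma)\le\frac Mj+\frac L{\gamma_+}(j\gamma_+-k\gamma)^+\le\frac Mj+jL-kz,$$
where the last step also uses $jL\ge kz$. Therefore
$$kp'\le\begin{cases}M+k^2(L-z),&k\le j_0,\\ k(B-kz),&j_0\le k\le1.\end{cases}$$
The two expressions agree at $j_0$ and increase in $k$. Hence $kp'\le B-z$. ∎

### A.6. Proof of Proposition 1

Sufficiency is Theorem 1. For necessity, differentiation gives
$$(\bar F^{\,\theta})''=\theta\bar F^{\,\theta-2}f^2\,(1+\theta-\varphi').$$
If convexity fails, there is a $t_0\in(p_0,v)$ with $\varphi'(t_0)>1+\theta$. Moreover, $\varphi(t_0)>\varphi(p_0)=0$. Put
$$A=\frac{\varphi(t_0)}{1+\theta},\qquad c(\gamma)=A\max\{\gamma^\theta,\ 2\gamma^\theta-1\}.$$
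This cost satisfies Assumption 1.2, with $\mu=\infty$.

As a function of the joining rate, revenue is $\gamma(t-c(\gamma))$, where $t=\bar F^{-1}(\gamma/\lambda)$. Its derivative $\varphi(t)-(\gamma c(\gamma))'$ is strictly decreasing in $\gamma$, so the optimal price is unique. The term $(\gamma c(\gamma))'$ equals $\varphi(t_0)\gamma^\theta$ for $\gamma<1$ and jumps upward at $\gamma=1$.

The first-order condition shows that a threshold $t$ near $t_0$ is optimal at $\lambda=\gamma/\bar F(t)$, where
$$\gamma=\min\bigl\{(\varphi(t)/\varphi(t_0))^{1/\theta},\ 1\bigr\}.$$
This $\lambda$ is continuous and strictly increasing in $t$. The optimal price is $t-\varphi(t)/(1+\theta)$ for $t\le t_0$ and $t-A$ for $t\ge t_0$. It strictly decreases and then strictly increases near $t_0$.

We can therefore choose $\lambda_-<\lambda_0<\lambda_+$ so that $\lambda_-$ and $\lambda_+$ share an optimal price that is not optimal at $\lambda_0$. Then $\alpha=1$. The minimum of the three ratios is below $1$ at every price and attains its maximum, so $\rho<1$. ∎

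### A.7. Proof of Proposition 2

In both parts, $v=1$ and $F_m$ converges weakly to a point mass at some $b\le1/2$. In part 1, take $b=1/2$ and $a=1$. In both parts, $a=4b(1-b)$.

The cost $c_m(\gamma)=\gamma/(1-\gamma/m)$ converges to $\gamma$ uniformly on $[0,1]$, and all joining rates lie in $[0,1]$. Also, $I_m(p)\to4p(1-p)$ uniformly, and $\max_pp\bar F_m(p)\to b$.

Let $p_m\to p$. Then $\limsup Z_m(p_m)\le p/b$. Moreover, $Z_m(p_m)\to p/b$ if $p<b$, and $Z_m(p_m)\to0$ if $p>b$. It follows that $\alpha_m\to a$ and that all endpoint prices converge to $b$.

Consider $\lambda=1$, and let $\gamma$ be a subsequential limit of $\gamma_m(1,p_m)$. If $p+\gamma<b$, then (1) forces $\gamma=1$, which is impossible. If $p+\gamma>b$, it forces $\gamma=0$. Hence $\gamma=(b-p)^+$. This holds for every convergent sequence of prices, so $R_m^*(1)\to b^2/4$ and
$$r_m(1,p_m)\to\frac{4p(b-p)^+}{b^2}.\tag{18}$$
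In particular, the guarantees of endpoint prices tend to zero.

For the upper bounds on $\rho_m$, choose prices $p_m$ whose guarantees are within $1/m$ of $\rho_m$. Pass to a subsequence along which $\rho_m$ tends to its limit superior and $p_m\to p$. If $p\ge b$, the guarantees tend to zero by (18). So assume that $p=(1-\zeta)b$ with $\zeta\in(0,1]$.

*Part 1.* The rates $\lambda=0$ and $\lambda=1$ give
$$\limsup\rho_m\le\min\{1-\zeta,\ 4\zeta(1-\zeta)\}\le\tfrac34.$$
Theorem 2 gives the matching lower bound.

*Part 2.* For each $s\in(b,1)$, we have $m\bar F_m(s)\to1$. Indeed, the tail of the first beta component at $s$ is exponentially small in $m$, and that of the second is $1-s^m$.

Put $w=b-p$ and $\lambda_m=mw$. Then $\limsup\gamma_m(\lambda_m,p_m)\le w$. Otherwise, along a subsequence with a limiting rate above $w$, the thresholds would exceed some $s\in(b,1)$. The rates would then be at most $mw\bar F_m(s)\to w$, a contradiction.

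Next, apply (4) with $y=\lambda_m\bar F_m(s)$, let $m\to\infty$, and then let $s\uparrow1$. This gives $\liminf R_m^*(\lambda_m)\ge w(1-w)$. Thus
$$\limsup r_m(\lambda_m,p_m)\le\frac p{1-w}=\frac{1-\zeta}{B(a)-\zeta}.$$
If $\zeta\ge z(a)$, this is at most $\Phi(a)$ by (14). If $\zeta\le z(a)$, the limit in (18) is $4\zeta(1-\zeta)\le\Phi(a)$. Hence $\limsup\rho_m\le\Phi(a)$. Theorem 3 and the continuity of $\Phi$ give the matching lower bound. ∎

## References

Anderson SP, Renault R (2003) Efficiency and surplus bounds in Cournot competition. *J. Econom. Theory* 113(2):253–264.

Bagnoli M, Bergstrom T (2005) Log-concave probability and its applications. *Econom. Theory* 26(2):445–469.

Bergquist J, Elmachtoub AN (2026) Static pricing guarantees for queueing systems. *Stochastic Systems* 16(1):1–21.

Chen H, Frank M (2004) Monopoly pricing when customers queue. *IIE Trans.* 36(6):569–581.

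Chen Y, Hasenbein JJ (2020) Knowledge, congestion, and economics: Parameter uncertainty in Naor's model. *Queueing Systems* 96:83–99.

Cohen MC, Perakis G, Pindyck RS (2021) A simple rule for pricing with limited knowledge of demand. *Management Sci.* 67(3):1608–1621.

Colini-Baldeschi R, Klimm M, Scarsini M (2018) Demand-independent optimal tolls. *Proc. ICALP 2018*; arXiv:1708.02737.

Hassin R, Haviv M, Oz B (2023) Strategic behavior in queues with arrival rate uncertainty. *Eur. J. Oper. Res.* 309(1):217–224.

Haviv M, Randhawa RS (2014) Pricing in queues without demand information. *Manufacturing Service Oper. Management* 16(3):401–411.

Lee HL, Cohen MA (1983) A note on the convexity of performance measures of $M/M/c$ queueing systems. *J. Appl. Probab.* 20(4):920–923.

Littlechild SC (1974) Optimal arrival rate in a simple queueing system. *Internat. J. Production Res.* 12(2):391–397.

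Mendelson H (1985) Pricing computer services: Queueing effects. *Comm. ACM* 28(3):312–321.

Milgrom P, Shannon C (1994) Monotone comparative statics. *Econometrica* 62(1):157–180.

Naor P (1969) The regulation of queue size by levying tolls. *Econometrica* 37(1):15–24.

van Eck TSG, Kleer P, van Leeuwaarden JSH (2024) Distributionally robust monopoly pricing: Switching from low to high prices in volatile markets. arXiv:2403.19486.

van Eekelen WJEC, Hanasusanto GA, Hasenbein JJ, van Leeuwaarden JSH (2023) Second-order bounds for the M/M/s queue with random arrival rate. arXiv:2310.09995.
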